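\documentclass[11pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage{booktabs,times,amsfonts,amsthm,amsmath}
\usepackage[small]{caption}

\newcommand{\I}{\mathcal{I}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\NP}{\textsf{NP}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Chore division on a graph:\\ a dichotomy for all hereditary classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible chores form the vertices of a graph and have to be divided into connected bundles. Bouveret, Cechl\'arov\'a and Lesca studied the existence of proportional, envy-free and equitable allocations under additive and maximum-based disutilities. They showed that all six problems are \NP-complete on paths, and asked which graph structure separates the easy cases from the hard ones. We answer this question for all hereditary graph classes, when the agents are part of the input and numbers are written in binary. To each problem we attach an explicit graph parameter. The problem is polynomial on a class if the parameter is bounded, and \NP-complete otherwise. Four different boundaries arise. Our reductions need no assumption on a class: they encode a formula in any given graph whose parameter is at least a fixed quadratic function of the size of the formula.
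\end{abstract}

\section{Introduction}

A town that divides its streets among snow-clearing crews wants every street to be served, every crew to work in one connected area, and nobody to be overburdened. The streets can be viewed as the vertices of a graph, and each crew has to receive a connected set of them. The town does not choose this graph. It is therefore useful to know which graphs make it hard to find a fair division.

\citet{BCL} formalized this problem and examined complete graphs, paths and stars. Their central result (Lemma 4.1 and Theorems 4.2--4.4 of their paper) concerns paths. On a path it is \NP-hard to distinguish instances in which everybody can get disutility 0 from instances with no fair allocation, even if fairness is relaxed by a constant factor. On stars and complete graphs some of the problems become easy. They left open whether some graph structure separates the polynomial cases from the intractable ones. We describe such a structure for each of their six problems.

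\paragraph{Related work}
Connected bundles of indivisible goods were introduced by \citet{BCEIP}, whose algorithm for stars guesses the owner of the center and then solves a matching problem. \citet{GHS} strengthened the hardness results for goods on paths. \citet{Del21} studied the parameterized complexity of connected division of goods, and obtained algorithms by restricting both the graph and the agents. Recently, \citet{Ban} considered welfare maximization for goods on several particular classes. Among other results, they showed that egalitarian welfare is easy on one star and hard on two disjoint stars. For a different model, with divisible edges and a constant number of agents, \citet{Del22} gave a structural dichotomy for envy-freeness. The related problem of connecting prescribed terminal sets by disjoint subgraphs was studied on graphs with one forbidden induced subgraph by \citet{Kern}.

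For chores on a path, recent work has turned to envy-freeness up to one item. Such allocations always exist; see \citet{SunLi}, who also credit an earlier independent proof by Bil\`o, Loebl and Vinci. Computing one is \textsf{PPAD}-complete \citep{KRS}. We are not aware of an earlier classification, over all hereditary classes, of any of the six existence problems considered here.

\paragraph{Our contribution}
Call a graph \emph{tame} if every component of its complement either is a star, or has at most four vertices and is not the path $P_4$. Let $\rho(G)$ be the least number of vertices whose deletion makes $G$ tame, and let $\tau(G)$ be the vertex cover number. We use four parameters:
\begin{align*}
\kappa(G)&=\min\{\tau(G),\rho(G)\},\\
\lambda(G)&=\min\{\tau(G),\tau(\overline G)\},\\
\mu(G)&=\text{the number of non-isolated vertices},\\
\sigma(G)&=\mu(G)-\text{the largest number of leaves with a common neighbor}.
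\end{align*}
A leaf is a vertex of degree one. We have $\kappa\le\lambda\le\tau\le\sigma\le\mu$. Table~\ref{tab:overview} attaches one parameter to each problem.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & additive & maximum\\
\midrule
proportionality & $\sigma$ & $\kappa$\\
envy-freeness & $\mu$ & $\mu$\\
equitability & $\mu$ & $\lambda$\\
\bottomrule
\end{tabular}
\caption{The parameter that governs each existence problem.}\label{tab:overview}
\end{table}

We call a class \emph{hereditary} if it is closed under taking induced subgraphs, or if it consists of connected graphs and is closed under taking connected induced subgraphs. Paths, stars, complete graphs and trees are examples of the second kind. Restricted formulas, defined in Section~\ref{sec:model}, form an \NP-complete case of {\sc 3-sat}.

\begin{theorem}\label{thm:main}
Let $\Pi$ be one of the six problems, with disutilities written in binary, and let $p$ be its parameter in Table~\ref{tab:overview}.
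\begin{itemize}\itemsep0pt
\item[(a)] An instance $\I$ of $\Pi$ on a graph $G$ can be solved in time $|\I|^{O(p(G)+1)}$.
\item[(b)] There are a constant $\gamma$ and a polynomial algorithm with the following property. Given a restricted formula $F$ with $s$ variables and any graph $G$ with $p(G)\ge\gamma s^2$, it constructs an instance of $\Pi$ on $G$ that is a yes instance if and only if $F$ is satisfiable.
\item[(c)] On a hereditary class, $\Pi$ is polynomial if $p$ is bounded and \NP-complete otherwise.
\end{itemize}
\end{theorem}

Part (c) yields all eighteen entries of the overview table of \citet{BCL}. We also extend their result for paths, including its multiplicative inapproximability, to every graph with $\kappa(G)\ge\gamma s$ (Theorem~\ref{thm:gap}). The parameter $\kappa$ is the right one here, since allocations with disutility 0 can be found efficiently when it is bounded.

Most of the work concerns $\kappa$. On tame graphs we reduce the connectivity constraints to bipartite matching. In graphs with large $\kappa$ we find linearly many gadgets that can be linked according to any prescribed formula.

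Section~\ref{sec:model} contains the definitions and two structural lemmas. Parts (a), (b) and (c) are proved in Sections~\ref{sec:easy}, \ref{sec:hard} and~\ref{sec:classes}. Section~\ref{sec:conclusion} lists some open problems.

\section{Model}\label{sec:model}

We follow \citet{BCL}. An instance $\I$ of {\sc Connected Chore Division} ({\sc CCD}) consists of a set $N$ of $n$ agents, a graph $G=(V,E)$ with $m$ vertices, and non-negative rational disutilities $u_i(v)$. The disutility $u_i(B)$ of a bundle $B\subseteq V$ is the sum of the values $u_i(v)$, $v\in B$, in the \emph{additive} case, and their maximum in the \emph{maximum-based} case. In both cases $u_i(V)=1$. The empty bundle is connected and has disutility~0.

An allocation $\pi$ is \emph{valid} if the bundles $\pi(i)$ are connected, pairwise disjoint and cover $V$. For $c\ge1$, a valid allocation is
\begin{itemize}\itemsep0pt
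\item \emph{$c$-proportional} if $u_i(\pi(i))\le c/n$ for all $i$;
\item \emph{$c$-envy-free} if $u_i(\pi(i))\le c\cdot u_i(\pi(j))$ for all $i,j$;
\item \emph{$c$-equitable} if $u_i(\pi(i))\le c\cdot u_j(\pi(j))$ for all $i,j$.
\end{itemize}
We omit $c$ when it equals 1. The corresponding existence problems are {\sc Prop-CCD}, {\sc EF-CCD} and {\sc EQ-CCD}, each with the prefix {\sc Add} or {\sc Max}. All six belong to \NP. When a problem is restricted to a class, the input graph is promised to lie in that class.

In a \emph{list instance}, each agent $i$ has a list $A_i\subseteq V$ of vertices that she \emph{accepts}. A \emph{solution} is a valid allocation with $\pi(i)\subseteq A_i$ for all $i$. In a list instance \emph{with keys}, some vertices of each $A_i$ are marked as the keys of $i$, and every agent must receive at least one of her keys.

A CNF formula is \emph{restricted} if every clause has between one and three literals, on distinct variables, and every variable occurs twice unnegated and once negated. With $s$ variables, it has $3s$ occurrences of literals and at most $3s$ clauses. Satisfiability of such formulas is \NP-complete by the construction of \citet{Tovey}. Starting from a {\sc 3-sat} formula in which every variable occurs at least twice, one replaces the occurrences of each variable by new variables joined in a cycle of implications, and then negates variables where necessary.

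Throughout, $H$ denotes the complement of $G$. Adjacency refers to $G$ unless stated otherwise. An \emph{antipath} is a set of five vertices that can be ordered $v_1,\dots,v_5$ so that consecutive vertices are non-adjacent; the other pairs are unrestricted. The \emph{cricket} is a triangle with two leaves attached to the same vertex. We use the theorem of \citet{Seinsche}: a connected graph with at least two vertices and no induced $P_4$ has a disconnected complement.

\begin{lemma}\label{lem:P5}
Let $Q$ be a connected graph that has no path on five vertices as a subgraph. Then $\tau(Q)\le4$. If $Q$ has at least five vertices and is not a star, then it contains an induced $P_4$ or an induced cricket.
\end{lemma}
\begin{proof}
Let $P$ be a longest path, with $\ell\le4$ vertices. If $Q-V(P)$ has an edge, then by connectivity it has an edge $ab$ such that $b$ has a neighbor on $P$. Going through $a,b$ and then along the longer part of $P$, we get a path with at least $2+\lceil(\ell+1)/2\rceil>\ell$ vertices. So $V(P)$ is a vertex cover.

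Suppose that $Q$ has at least five vertices, is not a star and has no induced $P_4$. By Seinsche's theorem, its vertices split into two nonempty sets with all edges between them. Since $K_{2,3}$ contains a path on five vertices, one of the sets is a single vertex $z$. The graph $Q-z$ has an edge, as $Q$ is not a star. Two edges of $Q-z$, disjoint or not, would extend through $z$ to a path on five vertices. Hence $Q$ is a triangle with at least two leaves attached to $z$.
\end{proof}

Induced subgraphs of tame graphs are tame. By Lemma~\ref{lem:P5}, $G$ is tame if and only if it has no \emph{obstruction}, that is, no antipath and no set inducing a $P_4$ or a cricket in $H$. In particular, a tame graph has no independent set of size five. As $P_4$ is self-complementary, it has no induced $P_4$ either.

\begin{lemma}\label{lem:three}
Given $G$ and a positive integer $k$, one can find in polynomial time one of the following:
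\begin{itemize}\itemsep0pt
\item[(A)] a family of $k$ disjoint edges and a family of $k$ disjoint antipaths;
\item[(B)] a vertex cover $X$ with $|X|<2k$;
\item[(C)] a set $X$ with $|X|<5k$ that meets all antipaths, together with a clique of size at least $(m-5k)/4$.
\end{itemize}
\end{lemma}
\begin{proof}
Build greedily a maximal family of disjoint edges and a maximal family of disjoint antipaths. If one of them has fewer than $k$ members, let $X$ be its union. It remains to find the clique in (C). Every nonempty subgraph of $H-X$ has a vertex of degree at most three, since otherwise it contains a path on five vertices. So $H-X$ can be colored greedily with four colors, and we take the largest color class.
\end{proof}

\section{Easy cases}\label{sec:easy}

\subsection{Tame graphs}

Consider a list instance without keys on a tame graph. We may assume that every vertex is accepted by somebody. An \emph{assignment} of a set of vertices gives each of them to an agent who accepts it, regardless of connectivity. If agent $i$ receives the set $P$, then each component of $H[P]$ with at least two vertices is a \emph{clump} owned by $i$. A \emph{helper} of this clump is a vertex of $A_i$ that is adjacent to all its vertices. The helper need not be assigned to $i$.

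\begin{lemma}\label{lem:helpers}
The instance has a solution if and only if there is an assignment of $V$ whose clumps have pairwise distinct helpers.
\end{lemma}
\begin{proof}
Let $P$ be a bundle of a solution with $|P|\ge2$. By Seinsche's theorem, $H[P]$ has at least two components. Order them cyclically and choose the helper of each clump in the next component. All the helpers chosen in this way are distinct.

Conversely, choose an assignment and distinct helpers so as to minimize the number of clumps whose helper is not held by their owner. Suppose that the bundle $P$ of agent $i$ is disconnected. Then $H[P]$ is connected, so $P$ is a clump, and its helper $r$ is held by another agent. Move $r$ to $i$. The set $P$ remains the only clump of $i$. If $r$ belonged to a clump $B$, then $H[B\setminus\{r\}]$ has at most three vertices or is a subgraph of a star. Hence it contains at most one clump, and this clump inherits the helper of $B$. The other clumps do not change. Since $r$ was chosen as a helper only for $P$, the minimized number has decreased, a contradiction.
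\end{proof}

Each clump lies in one component of $H$. The next lemma eliminates the choice of an assignment inside a component.

\begin{lemma}\label{lem:demands}
For each component $Q$ of $H$ one can compute in polynomial time a sequence $\calR_Q$ of at most two subsets of $V$ with the following property. A set $Z\subseteq V$ contains distinct helpers for the clumps of some assignment of $Q$ if and only if it contains distinct representatives of the members of $\calR_Q$.
\end{lemma}
\begin{proof}
An assignment of $Q$ has at most two clumps. If it has two, then they are pairs and their union is $Q$.

If some assignment of $Q$ has no clump, let $\calR_Q$ be empty. Otherwise, if $Q$ has only one assignment, let $\calR_Q$ consist of the sets of helpers of its clumps. The property is clear in both cases.

In the remaining case, $\calR_Q$ consists of a single set $R$. A vertex belongs to $R$ if it is a helper in some assignment of $Q$ with exactly one clump. We only have to consider an assignment with two clumps $B,B'$ and helpers $r,r'$, and show that $r\in R$ or $r'\in R$. The two owners are different, because $Q$ is connected in $H$.

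If $r'\in Q$, then $r'\in B$, and we move $r'$ to the owner of $B'$. Now $B'$ is the only clump, so $r'\in R$. The case $r\in Q$ is symmetric. Otherwise, both helpers lie outside $Q$ and are adjacent to all its vertices. As $Q$ has a second assignment, some vertex can be moved to a different agent; by symmetry, let it be a vertex of $B$. After this move there is exactly one clump. It contains $B'$ and has the helper $r'$, so $r'\in R$.

If $|Q|\le4$, we compute $\calR_Q$ by examining at most $n^4$ assignments. Otherwise $Q$ is a star in $H$, with center $z$. Every clump contains $z$, and if its owner is $i$, then its set of helpers is $A_i\setminus Q$. An assignment without clumps exists exactly when some agent accepts $z$ and each other vertex of $Q$ is accepted by somebody else. If there is none, then $\calR_Q$ consists of the union of the sets $A_i\setminus Q$ over all agents $i$ who accept $z$.
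\end{proof}

\begin{prop}\label{prop:tame}
List instances without keys can be solved in polynomial time on tame graphs.
\end{prop}
\begin{proof}
By Lemmas~\ref{lem:helpers} and~\ref{lem:demands}, a solution exists if and only if the concatenation of the sequences $\calR_Q$ has a system of distinct representatives. This is a bipartite matching problem.
\end{proof}

\subsection{Bounded parameters}

The next three theorems prove Theorem~\ref{thm:main}(a). Recall that a maximum weight matching among those covering a prescribed set of vertices can be found in polynomial time, if one exists.

\begin{theorem}\label{thm:maxeasy}
{\sc Max-Prop-CCD} can be solved in time $|\I|^{O(\kappa(G)+1)}$. The same bound holds for deciding whether some valid allocation gives everybody disutility $0$. {\sc Max-EQ-CCD} can be solved in time $|\I|^{O(\lambda(G)+1)}$.
\end{theorem}
\begin{proof}
Let $A_i=\{v: u_i(v)\le\eta\}$. The first two problems are the list instances with $\eta=1/n$ and $\eta=0$. For equitability we try $\eta=0$, and then every positive value $\eta$ in the input, with the keys of $i$ being the vertices with $u_i(v)=\eta$.

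By exhaustive search we find a set $X$ of size $\kappa(G)$ such that $G-X$ is edgeless or tame. For equitability we find instead a set of size $\lambda(G)$ such that $G-X$ is edgeless or complete.

Let $B$ be a bundle of a solution with $b=|B\cap X|\ge1$. Then $G[B]$ has a dominating set $D\supseteq B\cap X$ of size at most $5b$. Indeed, if $G-X$ is edgeless, we take $B\cap X$. Otherwise we add a maximal independent set of $G[B\setminus X]$, which has at most four vertices. As long as $G[D]$ is disconnected, two of its components are at distance at most three in $G[B]$, and we join them by adding at most two vertices. Finally, we add a key if one is required. The result is a connected dominating subset of $B$ of size at most $15b$, which we call its \emph{core}.

We try all the at most $(mn+1)^{15|X|}$ ways of giving at most $15|X|$ vertices to agents as their cores. We keep those in which the cores cover $X$ and each nonempty core is connected, is accepted by its owner, and contains one of her keys if required. Let $Y$ be the set of remaining vertices and $N'$ the set of agents without a core. A vertex of $Y$ is \emph{optional} if it has a neighbor in the core of an agent who accepts it. A solution exists if and only if, for some choice of cores, the agents of $N'$ can be given disjoint connected subsets of $Y$ that respect their lists and keys and cover all non-optional vertices.

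If $G[Y]$ is edgeless, we need a matching of $N'$ with accepted vertices that covers the non-optional vertices. With keys, it must also cover $N'$ and match each agent with one of her keys. If $G[Y]$ is tame and there are no keys, we add an agent with the list $\{v\}$ for each optional vertex $v$ and apply Proposition~\ref{prop:tame}. If $G[Y]$ is complete and there are keys, we check that the agents of $N'$ have distinct keys in $Y$ and that each non-optional vertex is accepted by one of them.
\end{proof}

The next algorithm extends the ones for stars by \citet{BCEIP} and \citet{BCL}.

\begin{theorem}
{\sc Add-Prop-CCD} can be solved in time $(\sigma+1)^{\sigma}|\I|^{O(1)}$, where $\sigma=\sigma(G)$.
\end{theorem}
\begin{proof}
On an edgeless graph this is a matching problem. Otherwise, let $z$ be a non-isolated vertex with the largest set $L$ of adjacent leaves, and let $X$ consist of the $\sigma$ non-isolated vertices outside $L$. A valid allocation partitions $X$ into connected parts. Each vertex of $L$ either goes to the owner of $z$ or forms a bundle by itself.

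We try every such partition and every agent $i$ as the owner of the part $D$ containing $z$. The other agents are matched with the other parts, the isolated vertices and the vertices of $L$, using only pairs with disutility at most $1/n$. The matching must cover the other parts and the isolated vertices. Subject to this, we maximize $u_i(L')$, where $L'$ is the matched subset of $L$. We accept if $u_i(D\cup(L\setminus L'))\le1/n$.
\end{proof}

\begin{theorem}
For both aggregations, {\sc EF-CCD} and {\sc EQ-CCD} can be solved in time $(\mu+1)^{\mu}|\I|^{O(1)}$, where $\mu=\mu(G)$.
\end{theorem}
\begin{proof}
We try every partition of $V$ into at most $n$ connected parts, and add empty parts to obtain $n$ bundles. For envy-freeness, we seek a perfect matching that gives each agent one of her cheapest bundles. For equitability, we try each value $\eta$ that the first agent has for a bundle, and seek a perfect matching using only pairs with disutility $\eta$.
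\end{proof}

\section{Hard cases}\label{sec:hard}

Let $F$ be a restricted formula with $s$ variables. Throughout this section,
\[
k=10^{11}s,\qquad \gamma=10^{22},\qquad \delta=10^{-4}.
\]
We have not tried to optimize these constants. Cases (A), (B) and (C) refer to the outcome of Lemma~\ref{lem:three} for this $k$. An instance \emph{encodes} $F$ if it is a yes instance exactly when $F$ is satisfiable.

\subsection{Allocations with disutility zero}

We give two ways of encoding $F$ by a list instance. In both, each occurrence of a literal is represented by a vertex, called its \emph{token}. For a variable $x$, we write $r_0$ for the token of its negated occurrence and $r_1,r_2$ for its other two tokens. Each variable and each clause also has some vertices of its own. All these vertices are distinct, and the instance is defined on the subgraph that they induce. Adjacencies that we do not mention are arbitrary.

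\paragraph{First construction}
This is a variant of the path gadget of \citet{BCL}. Each variable has an edge $v_1v_2$, neither end of which is adjacent to $r_0,r_1$ or $r_2$. It has three agents, with the lists
\[
\{v_1,v_2,r_0\},\qquad\{v_1,r_1\},\qquad\{v_2,r_2\}.
\]
Each clause has a vertex $g$ adjacent to none of its tokens, and an agent with the list $\{g,r\}$ for each of its tokens $r$.

\begin{lemma}\label{lem:first}
The first construction encodes $F$.
\end{lemma}
\begin{proof}
Take a satisfying truth assignment. The agents of a true variable get $\{v_1,v_2\}$, $\{r_1\}$, $\{r_2\}$, and those of a false variable get $\{r_0\}$, $\{v_1\}$, $\{v_2\}$. In each clause, the agent of one true literal takes $g$, and the agents of false literals take their tokens. This is a solution.

Given a solution, declare $x$ false exactly when its first agent holds $r_0$. In each clause, the holder of $g$ cannot hold her token $r$, so $r$ is held by an agent of the corresponding variable $x$. If $r=r_0$, then $x$ is false. If $r=r_j$ with $j\in\{1,2\}$, then $v_j$ must go to the first agent of $x$. She cannot also hold $r_0$, so $x$ is true. In both cases the clause is satisfied.
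\end{proof}

\paragraph{Second construction}
Each clause has two non-adjacent vertices $g,h$, both adjacent to all its tokens. It has one agent, who accepts $g$, $h$ and these tokens. Each variable has one of the following three gadgets.
\begin{enumerate}\itemsep2pt
\item An antipath $v_1,\dots,v_5$, all of whose vertices are adjacent to $r_0,r_1,r_2$. There are three agents, with the lists $\{v_2,v_3,v_4,r_0\}$, $\{v_1,v_2,r_1\}$ and $\{v_4,v_5,r_2\}$.
\item An induced path $v_1,r_1,r_2,v_2$, with $r_0$ adjacent to $v_1$ and $v_2$. There is one agent, who accepts these five vertices.
\item An induced cricket of $H$ with the triangle $z,v_1,v_2$ and the leaves $v_3,r_1$ attached to $z$. The tokens $r_0,r_2$ are adjacent in $G$ to its five vertices. There are two agents, with the lists $\{v_1,v_2,z,r_0,r_1\}$ and $\{v_3,z,r_2\}$.
\end{enumerate}
We call a variable gadget a \emph{switch} if it has two properties. First, in every solution its agents hold $r_0$ or hold both $r_1$ and $r_2$. Second, they can share the non-token vertices of the gadget together with exactly the token $r_0$, and also together with exactly the tokens $r_1,r_2$.

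\begin{lemma}\label{lem:second}
The three gadgets are switches. The second construction encodes $F$ whenever every variable has a switch.
\end{lemma}
\begin{proof}
For the first property, suppose that the agents of the gadget do not hold $r_0$. In gadget~1, the first agent must hold $v_3$, and so she holds neither $v_2$ nor $v_4$. The other two agents hold $v_1,v_2$ and $v_4,v_5$, and they need $r_1$ and $r_2$. In gadget~2, the agent must connect $v_1$ with $v_2$ through $r_1,r_2$. In gadget~3, the first agent holds $v_1,v_2$. She cannot hold $z$, which is adjacent to none of $v_1,v_2,r_1$, and she needs $r_1$. The second agent then holds $v_3,z$ and needs $r_2$. The second property is shown by the following bundles.
\begin{center}
\begin{tabular}{cll}
\toprule
gadget & with $r_0$ & with $r_1,r_2$\\
\midrule
1 & $\{v_2,v_3,v_4,r_0\},\{v_1\},\{v_5\}$ & $\{v_3\},\{v_1,v_2,r_1\},\{v_4,v_5,r_2\}$\\
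2 & $\{v_1,r_0,v_2\}$ & $\{v_1,r_1,r_2,v_2\}$\\
3 & $\{v_1,v_2,z,r_0\},\{v_3\}$ & $\{v_1,v_2,r_1\},\{v_3,z,r_2\}$\\
\bottomrule
\end{tabular}
\end{center}

If $F$ is satisfied by a truth assignment, give the tokens of false literals to the switches and those of true literals to the clause agents. Every clause agent can then connect $g$ with $h$. Conversely, given a solution, declare $x$ true exactly when the agents of its switch hold $r_0$. Each clause agent holds $g,h$, and hence some token. If this is the token $r_0$ of $x$, then $x$ is false. If it is $r_1$ or $r_2$, then $x$ is true by the first property. So every clause is satisfied.
\end{proof}

We now have to find one of these constructions in a given graph. Consider case (A), and let $U$ be the union of the $k$ edges and the $k$ antipaths, so that $5k\le|U|\le7k$. For an edge $b$ inside $U$, let $Z(b)$ be the set of vertices of $U\setminus b$ with no neighbor in $b$. For an antipath $b$ inside $U$, let $Z(b)$ be the set of vertices of $U$ adjacent to all of $b$. In both cases, $b$ is \emph{rich} if $|Z(b)|\ge\delta|U|$.

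\begin{lemma}\label{lem:rich}
In case (A), one can find in polynomial time at least $\delta k$ disjoint rich edges or at least $\delta k$ disjoint rich antipaths.
\end{lemma}
\begin{proof}
Build greedily a maximal disjoint family of each kind, and suppose that both have fewer than $\delta k$ members. Deleting their vertices from $U$ leaves a set $U'$ that contains no rich edge and no rich antipath. Fewer than $7\delta k$ vertices were deleted. So $U'$ contains at least $k/2$ of the $k$ given edges and at least $k/2$ of the $k$ given antipaths. We call these \emph{surviving}.

If $b$ is a surviving antipath, then every vertex of $U\setminus Z(b)$ has an $H$-neighbor in $b$. Hence some vertex of $b$ has at least $(1-\delta)|U|/5\ge|U|/6$ neighbors in $H[U]$. Choose one such vertex in each surviving antipath, and let $W$ be the set of chosen vertices. Two vertices of $W$ that are adjacent in $G$ have fewer than $\delta|U|$ common neighbors in $H[U]$. If seven vertices of $W$ formed a clique of $G$, the union of their neighborhoods in $H[U]$ would have size at least $(7/6-21\delta)|U|>|U|$. So there is no such clique.

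Every graph on $\binom{14}{6}=3003$ vertices has a clique of size seven or an independent set of size nine \citep{ES}. Therefore $W$ contains at least $(k/2-3003)/9\ge k/20$ disjoint independent sets of size nine. Say that an edge \emph{dominates} such a set if every vertex of the set lies outside the edge and has a neighbor in it. A surviving edge $b$ fails to dominate at most $|Z(b)|+2\le7\delta k+2\le k/40$ of the sets, so it dominates at least half of them. Consequently, one set $I$ is dominated by at least $k/4$ surviving edges.

Each of these disjoint edges has an end adjacent to five vertices of $I$. As $I$ has $126$ subsets of size five, one of them has at least $k/504\ge\delta|U|$ common neighbors in $U$. This subset is independent, so it is a rich antipath inside $U'$, a contradiction.
\end{proof}

The next proof uses the standard method of dependent random choice; see \citet{FS}.

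\begin{lemma}\label{lem:embed}
In case (A), one can construct in polynomial time a list instance on an induced subgraph of $G$ that encodes $F$.
\end{lemma}
\begin{proof}
Call the members of the family from Lemma~\ref{lem:rich} \emph{blocks}, and let $t\ge\delta k$ be their number. A pair of distinct blocks $b,b'$ is \emph{poor} if $|Z(b)\cap Z(b')|<\delta^2|U|/48$. For $y\in U$, let $a_y$ be the number of blocks $b$ with $y\in Z(b)$, and let $e_y$ be the number of ordered poor pairs among these blocks. Over $y\in U$, the average of $a_y^2$ is at least $\delta^2t^2$, and the average of $e_y$ is at most $\delta^2t^2/48$. By trying all vertices we find $y$ with
\[
a_y^2-24e_y\ge\delta^2t^2/2 .
\]
Then $a_y\ge\delta t/2\ge500s$ and $e_y\le a_y^2/24$. Among the $a_y$ blocks, discard those that form a poor pair with more than $a_y/12$ of the others. At least $a_y/2$ blocks remain.

The graph of incidences between variables and clauses has at most $4s$ nodes and maximum degree three. We map its nodes, one at a time, to distinct remaining blocks so that no two adjacent nodes form a poor pair. This is possible, because at each step fewer than $4s+3a_y/12<a_y/2$ blocks are excluded.

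For each occurrence of a literal, let $b$ and $b'$ be the blocks of its variable and its clause. We choose its token in $Z(b)\cap Z(b')$, outside all used blocks and different from the earlier tokens. There are at least $5\delta^2k/48>100s$ candidates, and at most $20s+3s$ of them are excluded.

If the blocks are edges, we obtain the first construction, with $g$ being one end of the block of a clause. If they are antipaths, we obtain the second construction with gadget~1, with $g,h$ being a non-adjacent pair in the block of a clause. Lemmas~\ref{lem:first} and~\ref{lem:second} complete the proof.
\end{proof}

We can now extend the hardness result for paths.

\begin{theorem}\label{thm:gap}
Fix $c\ge1$ and one of the two aggregations. Given $F$ and any graph $G$ with $\kappa(G)\ge\gamma s$, one can construct in polynomial time an instance on $G$ with the following properties. If $F$ is satisfiable, then some valid allocation gives every agent disutility $0$. Otherwise, no valid allocation is $c$-proportional, $c$-envy-free or $c$-equitable. Each agent has only one positive disutility value. The same conclusion holds for every graph in case (A).
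\end{theorem}
\begin{proof}
We first obtain a list instance that encodes $F$. In case (A), we use Lemma~\ref{lem:embed}. Otherwise $\kappa(G)\ge6k$ excludes case (B), and we are in case (C). Suppose that $q$ components of $H-X$ contain an obstruction. Lemma~\ref{lem:P5} gives $\rho(G)\le|X|+4q$, so $q\ge k/4\ge6s$. Each of these components contains an induced $P_4$ or cricket, and vertices in different components are adjacent in $G$. For each variable, we take gadget~2 or~3 from one component and its missing tokens from at most two further components. For each clause, we take $g,h$ from another component. This is the second construction.

To extend the list instance to $G$, add an agent with the list $\{v\}$ for each unused vertex $v$. Then pad the instance as \citet{BCL} do: add agents with empty lists until $n>cm$. Every list has at most five vertices. Let $u_i$ be $0$ on $A_i$ and constant on $V\setminus A_i$. After normalization, this constant is at least $1/m>c/n$.

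Valid allocations with disutility 0 for everybody are exactly the solutions of the list instance. In any other valid allocation, some agent has disutility greater than $c/n$, while another agent has an empty bundle because $n>m$. This violates all three criteria.
\end{proof}

This proves Theorem~\ref{thm:main}(b) for {\sc Max-Prop-CCD}. It also settles case (A) for the other five problems, so from now on we consider only cases (B) and~(C).

\subsection{Equitability and additive proportionality}

The remaining reductions use a set $S$ of at most $22s$ vertices, in a graph with at least $6k$ vertices. We first show how to deal with the rest of the graph and with normalization.

\begin{lemma}\label{lem:weights}
Let $|V\setminus S|\ge3$. Consider a list instance on $G[S]$ in which each agent has non-negative rational weights on her list, with sum at most $2$. One can construct in polynomial time the following instances on $G$.
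\begin{itemize}\itemsep0pt
\item[(i)] An additive instance that has a proportional allocation if and only if some solution gives every agent total weight at most $1$.
\item[(ii)] For either aggregation, an instance that has an equitable allocation if and only if some solution gives every agent aggregated weight exactly $1$.
\end{itemize}
\end{lemma}
\begin{proof}
For each $v\notin S$, add an agent with the list $\{v\}$ and weight $1$.

(i) Add agents with empty lists until $n\ge m+3$. On her list, the disutility of an agent is her weight divided by $n$. The rest of her total disutility is spread evenly over the other vertices. Each of them gets at least $(1-2/n)/m>1/n$, and the claim follows.

(ii) Let $\theta=1/(8m^2)$. Choose three vertices $d,d',e$ outside $S$, and let $a,a'$ be the agents added for $d,d'$. On her list, the disutility of every agent is $\theta$ times her weight. For agents other than $a,a'$, the disutility is constant outside the list. Normalization makes this constant at least $(1-2\theta)/m>\theta$. Agent $a$ has disutility $2\theta$ for each vertex other than $d,e$, and agent $a'$ has disutility $2m\theta$ for each vertex other than $d',e$. Thus
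\[
u_a(V\setminus\{e\})<2m\theta,\qquad u_{a'}(V\setminus\{e\})<1/4 .
\]
Their disutilities for $e$ are determined by normalization, and both exceed $1/2$.

Let $\eta$ be the common disutility in an equitable allocation. It is positive, because $d$ has positive disutility for everybody. If $\eta\ne\theta$, then the values available to $a'$ give $\eta\ge2m\theta$. So $a$ holds $e$ and $\eta>1/2$. Then $a'$ holds $e$ as well, which is impossible. Hence $\eta=\theta$. The valid allocations with this common value are exactly the solutions in which all aggregated weights equal~1.
\end{proof}

\begin{theorem}
Given $F$ and a graph $G$ with $\lambda(G)\ge\gamma s$, one can construct in polynomial time an instance of {\sc Max-EQ-CCD} on $G$ that encodes $F$.
\end{theorem}
\begin{proof}
Case (B) is impossible. In case (C), we have $\tau(H)\ge6k$, so by Lemma~\ref{lem:P5} at least $k/4\ge6s$ components of $H-X$ contain an edge. We use the second construction with a new variable gadget. For each variable, take a pair $v,r_1$ that is non-adjacent in $G$ from one component, and take $r_0,r_2$ from two further components. For each clause, take $g,h$ from another component.

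A clause agent has weight $1$ on $g$ and $0$ on the rest of her list. A variable has one agent, with the list $\{v,r_0,r_1,r_2\}$. Her weight is $1$ on $r_0,r_1$ and $0$ on $v,r_2$. Consider the solutions in which every agent has maximum weight~1. This condition holds automatically for clause agents. The variable agent must hold $v$. If she does not hold $r_0$, she needs $r_1$ for its weight, and then $r_2$ to connect $v$ with $r_1$. Both $\{v,r_0\}$ and $\{v,r_1,r_2\}$ are connected and have maximum weight~1. So the gadget is a switch with respect to these solutions, and the proof of Lemma~\ref{lem:second} shows that one exists exactly when $F$ is satisfiable. Now apply Lemma~\ref{lem:weights}(ii).
\end{proof}

For the next two theorems we turn $F$ into an instance of {\sc Partition}. The textbook reduction to {\sc Subset Sum} \citep[Section 34.5]{CLRS} uses two numbers per variable and two per clause, and passing to {\sc Partition} adds two more. We obtain $q\le10s$ positive integers $a_1,\dots,a_q$ with sum $2K$, such that some of them have sum $K$ if and only if $F$ is satisfiable.

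The first reduction is a chore version of the reduction for two stars by \citet{Ban}. The second follows the reduction for one star by \citet[Theorem 5.7]{BCL}.

\begin{theorem}\label{thm:addprop}
Given $F$ and a graph $G$ with $\sigma(G)\ge\gamma s^2$, one can construct in polynomial time an instance of {\sc Add-Prop-CCD} on $G$ that encodes $F$.
\end{theorem}
\begin{proof}
We first find distinct vertices $z,z',v_1,v'_1,\dots,v_q,v'_q$ such that all $zv_j$ and $z'v'_j$ are edges. Note that $m\ge\sigma(G)\ge k^2$. In case (C), we take these vertices in the clique. In case (B), let $z\in X$ have the most neighbors outside $X$. At least $\sigma(G)-|X|$ non-isolated vertices outside $X$ are not leaves adjacent to $z$, and each of them has a neighbor in $X\setminus\{z\}$. So some $z'\in X\setminus\{z\}$ has at least
\begin{equation}\label{eq:twostars}
(\sigma(G)-|X|)/|X|
\end{equation}
neighbors outside $X$, and so does $z$. This number is at least $k/4\ge2q$, which suffices.

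One agent accepts $z$ with weight $0$ and each $v_j$ with weight $a_j/K$. A second agent accepts $z'$ with weight $0$ and each $v'_j$ with weight $a_j/K$. For every $j$, a further agent accepts $v_j$ and $v'_j$, each with weight~1.

If all total weights are at most $1$, then for every $j$ at least one of $v_j,v'_j$ goes to the first two agents. Their total weights therefore add up to at least $2$. So both equal $1$, and the first bundle solves {\sc Partition}. Conversely, suppose that $\sum_{j\in J}a_j=K$. The first agent takes $z$ and the $v_j$ with $j\in J$, the second takes $z'$ and the $v'_j$ with $j\notin J$, and each further agent takes her remaining vertex. Now apply Lemma~\ref{lem:weights}(i).
\end{proof}

Suppose now that $\mu(G)\ge\gamma s^2=k^2$. In case (B), some vertex of $X$ has at least $(k^2-2k)/(2k)\ge k/4$ neighbors outside $X$. We thus obtain
\begin{equation}\label{eq:star}
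\text{an induced star with at least $k/4$ leaves, or a clique of size at least $k/4$,}
\end{equation}
in cases (B) and (C), respectively.

\begin{theorem}
Given $F$ and a graph $G$ with $\mu(G)\ge\gamma s^2$, one can construct in polynomial time an instance of {\sc Add-EQ-CCD} on $G$ that encodes $F$.
\end{theorem}
\begin{proof}
By \eqref{eq:star}, some vertex $z$ has distinct neighbors $v_1,v'_1,\dots,v_q,v'_q$. One agent accepts each $v_j$ with weight $a_j/K$, and accepts $z$ and all $v'_j$ with weight~0. For every $j$, a further agent accepts $v_j$ and $v'_j$, each with weight~1. If the first agent has total weight $1$, then her bundle solves {\sc Partition}. Conversely, suppose that $\sum_{j\in J}a_j=K$. She takes $z$, the $v_j$ with $j\in J$ and the $v'_j$ with $j\notin J$, which leaves one vertex for each further agent. Now apply Lemma~\ref{lem:weights}(ii).
\end{proof}

\subsection{Envy-freeness}

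Envy-freeness is preserved when the disutilities of an agent are rescaled, so we may leave normalization to the end.

\begin{lemma}\label{lem:guards}
Let $|V\setminus S|\ge2$. Consider agents with disutilities on $S$ such that some vertex has positive disutility for all of them. For either aggregation, one can construct in polynomial time an instance on $G$ with the following property. It has an envy-free allocation if and only if the given agents have an envy-free allocation of $G[S]$ in which every bundle is nonempty and has disutility at most $1$ for its owner.
\end{lemma}
\begin{proof}
The given agents have disutility $1$ for each vertex outside $S$. We add $|V\setminus S|$ identical agents, called \emph{guards}. They have disutility $0$ outside $S$ and $2^j$ for the $j$-th vertex of $S$.

In an envy-free allocation, all guards have the same disutility. Two disjoint subsets of $S$ have the same value for them only if both are empty. So no guard holds a vertex of $S$. No bundle is empty, since some agent has positive disutility. Hence each guard holds exactly one vertex, and the given agents share $S$. They do not envy the guards, so their disutilities are at most $1$. Conversely, an allocation of $G[S]$ as in the statement extends to $G$ by giving each guard one vertex.
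\end{proof}

\begin{theorem}
Given $F$ and a graph $G$ with $\mu(G)\ge\gamma s^2$, one can construct in polynomial time instances of {\sc Add-EF-CCD} and {\sc Max-EF-CCD} on $G$ that encode~$F$.
\end{theorem}
\begin{proof}
We choose $S$ inside the star or the clique from \eqref{eq:star}. Call an allocation of $G[S]$ \emph{good} if it has the properties in Lemma~\ref{lem:guards}. It suffices to make a good allocation exist exactly when $F$ is satisfiable. All disutilities that are not specified below equal $2$. The arguments apply to both aggregations.

\emph{The star.} The set $S$ consists of the center $z$, a leaf for each of the $2s$ literals, a leaf $y_C$ for each clause $C$, and a leaf $y_{C,\ell}$ for each literal $\ell$ of $C$. A central agent has disutility $0$ for every vertex of $S$ except the $y_C$. For each variable, an agent has disutility $0$ for its two literals. For each $\ell\in C$, an agent $(C,\ell)$ has disutility $0$ for $\ell$ and $y_{C,\ell}$, and $1$ for $y_C$. Each $y_C$ has positive disutility for everybody.

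Given a satisfying truth assignment, each variable agent takes her false literal. For each clause $C$, we choose a true literal $\ell$ and give $y_C$ to $(C,\ell)$. Every other agent $(C,\ell')$ takes $y_{C,\ell'}$, and the central agent takes the rest. Only the chosen agents have positive disutility, namely $1$. For each of them, both vertices with disutility $0$ lie in the bundle containing $z$. So she values every other bundle at $2$ or more, and the allocation is good.

In a good allocation, the central agent holds $z$, and every other agent holds exactly one leaf. Declare false the literal held by each variable agent. Each $y_C$ is held by some agent $(C,\ell)$. If $\ell$ were false, she would envy the bundle $\{\ell\}$. So $F$ is satisfied.

\emph{The clique.} Let $Z$ consist of the $2s$ literals and an extra element $\bot$. Let $\mathcal Y$ consist of the sets $\{x,\bar x\}$ for all variables $x$ and the sets $C\cup\{\bot\}$ for all clauses $C$. If $F$ is satisfiable, then the true literals and their complement in $Z$ both meet every member of $\mathcal Y$. Conversely, suppose that two disjoint subsets of $Z$ meet every member of $\mathcal Y$. One of them avoids $\bot$. It contains exactly one literal of each variable and meets every clause, so $F$ is satisfiable.

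The set $S$ consists of $Z$ and a vertex $w_Y$ for each $Y\in\mathcal Y$. Two main agents have disutility $0$ on $Z$. For each $Y\in\mathcal Y$, an agent has disutility $1$ for $w_Y$ and $0$ on $Z\setminus Y$. Each $w_Y$ has positive disutility for everybody.

In a good allocation, the agent of $Y$ holds $w_Y$, and the main agents hold subsets of $Z$. She does not envy them, so both subsets meet $Y$. Hence $F$ is satisfiable. Conversely, give the true literals to one main agent, the rest of $Z$ to the other, and each $w_Y$ to the agent of $Y$. This allocation is good.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}(b).

\section{Hereditary classes}\label{sec:classes}

To derive Theorem~\ref{thm:main}(c) from parts (a) and (b), we must be able to produce a suitable graph of the class. The following lemma does this and so completes the proof.

\begin{lemma}
Let $p\in\{\kappa,\lambda,\sigma,\mu\}$ be unbounded on a hereditary class $\calC$. Then there is an algorithm that, given $j\ge2$, constructs a graph $G\in\calC$ with $p(G)\ge j$ in time polynomial in $j$.
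\end{lemma}
\begin{proof}
The path on $4j$ vertices has $j$ disjoint edges and $j$ disjoint obstructions, so all four of its parameters are at least $j$. We may therefore assume that $\calC$ does not contain all paths. Then its connected members have bounded diameter.

A \emph{certificate} of length $j$ is a sequence of $j$ tuples of vertices of the following form.
\begin{itemize}\itemsep0pt
\item For $\kappa$, each tuple lists an edge and an obstruction. The edges are pairwise disjoint, and so are the obstructions.
\item For $\lambda$, the same holds with non-adjacent pairs in place of obstructions.
\item For $\sigma$, either the tuples are disjoint edges, or they are $(z,z',v_i,v'_i)$, $i=1,\dots,j$, where these $2j+2$ vertices are distinct and all $zv_i$ and $z'v'_i$ are edges.
\item For $\mu$, the tuples are edges $(v_i,w_i)$ with distinct vertices $v_i$.
\end{itemize}
A graph that contains a certificate of length $j$ has $p\ge j$, and a subsequence of a certificate is a certificate. The graphs of $\calC$ contain arbitrarily long certificates. For $\mu$ this is clear. For $\kappa$ and $\lambda$ it follows by taking maximal disjoint families. For $\sigma$, either matchings are unbounded on $\calC$, or vertex covers are bounded and we use the estimate~\eqref{eq:twostars}.

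If $\calC$ consists of connected graphs, fix a root in each graph and append to every tuple shortest paths from its vertices to the root. The tuples still have bounded length. By repeating entries, we give them all the same length. Color each pair $i<i'$ by the pattern of equalities and adjacencies among all entries of the $i$-th and $i'$-th tuples. There are finitely many colors. By Ramsey's theorem, for one fixed color the graphs of $\calC$ contain monochromatic certificates of every length.

Consider the subgraph induced by such a certificate of length $j$, including the appended paths. It belongs to $\calC$ and has $p\ge j$. Moreover, it is determined up to isomorphism by $j$ and the color. The algorithm stores this color and writes down the graph.
\end{proof}

\begin{example}
The four boundaries are different. On complete multipartite graphs with parts of size at most two, {\sc Max-Prop-CCD} is polynomial and {\sc Max-EQ-CCD} is \NP-complete. On trees of diameter at most three, {\sc Max-EQ-CCD} is polynomial and {\sc Add-Prop-CCD} is \NP-complete. On stars, {\sc Add-Prop-CCD} is polynomial and the three problems governed by $\mu$ are \NP-complete.
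\end{example}

\begin{example}
On complete multipartite graphs with parts of size at most four, {\sc Max-Prop-CCD} is polynomial, because these graphs are tame. It becomes \NP-complete when parts of size five are allowed, because every such part is an obstruction.
\end{example}

\section{Conclusion and open problems}\label{sec:conclusion}

We have determined the complexity of the six existence problems on every hereditary class of graphs. The hardness known for paths extends to every graph that is far, in the number of deleted vertices, from being edgeless and from being tame. All the polynomial cases reduce to bipartite matching after enumerating a bounded part of the allocation.

Outside Theorem~\ref{thm:gap}, our reductions for additive disutilities use exponentially large numbers. Where do the boundaries lie when disutilities are written in unary? For a class that is not hereditary, Theorem~\ref{thm:main} leaves open what happens when the parameter is unbounded but grows slowly, for instance like $\log m$. Finally, it would be interesting to obtain the corresponding classification for goods.

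\end{document}
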